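\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\leE}{\le_{\E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Exact Classification Rates for Elite-Driven Support Vector Machines}
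\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elite-driven support vector machine (C-EDSVM) of Jafari Jozani and Moeinianfar pulls its slack variables toward those of a benchmark. Their main theorem shows that an assumed baseline rate $n^{-q/(q+1)}$ under Tsybakov noise survives this guidance when the benchmark error is of smaller order. We show that guidance improves the rate, and we determine by how much. For noise exponent $q>0$, kernel capacity exponent $p\in[0,1]$ and benchmark error $\epsilon\in[(\log n)^2/n,1]$, the worst-case excess classification risk of optimally tuned C-EDSVM, with all observations elite, is of exact order
\[
\min\Bigl\{\epsilon,\ \sqrt{\epsilon^{1-p}/n},\ n^{-\alpha}\Bigr\},
\qquad \alpha=\frac12+\frac{q(1-p)}{2(q+2-2p)} .
\]
No baseline rate is assumed, and the benchmark may depend on the training sample in any way. The lower bound holds for all tunings simultaneously. For finite-rank kernels no procedure with access to the benchmark does better. The upper bound comes from an oracle inequality that is valid for every distribution and every elite set.
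\end{abstract}

\section{Introduction}

The soft-margin support vector machine (SVM) of \citet{cortes1995} attaches to each observation a slack variable, which records how far the observation falls short of the margin. When a trusted classifier is already available, its slacks carry information about which labels are noisy. The elite-driven SVM of \citet{jm2026} uses this information by adding a quadratic penalty on the difference between new and benchmark slacks over a set of $m$ elite observations. A weight $\omega\in(0,1]$ divides the objective between the hinge loss and this penalty. The resulting method is called C-EDSVM.

The main theorem of \citet{jm2026} is a preservation result. Suppose that the hinge risk has a global minimizer in the model, that the Tsybakov condition holds with exponent $q$, and that $\omega$ stays away from zero. Suppose also that a localized analysis of the ordinary SVM gives the rate
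\[
a_n=n^{-q/(q+1)} .
\]
Then C-EDSVM has excess risk $O_\PP(a_n)$ provided $m\mathcal E_m^*/n=o(a_n)$, where $\mathcal E_m^*$ is the mean squared error of the benchmark slacks. The baseline rate is a hypothesis of that theorem, and even a perfect benchmark does not improve its conclusion.

Our analysis rests on a term that their proof discards. The guidance penalty makes the objective strongly convex in the elite slacks, and this curvature can absorb label noise. We measure how much noise it absorbs by constructing explicit multipliers for the margin constraints. The resulting bound cannot be improved.

\medskip
\noindent\textit{Positioning relative to related work.}
\citet{vapnik2009} showed that exact knowledge of the optimal slacks can turn a rate $n^{-1/2}$ into roughly $n^{-1}$ for classes of finite VC dimension; see also \citet{pechyony2010}. Our result describes what remains of this gain when the slacks are inexact. In hypothesis transfer learning \citep{kuzborskij2017,aghbalou2023} the improvement is governed by the surrogate risk of the source hypothesis, which does not tend to zero under label noise. For regression with a black-box predictor, \citet{zhou2026} finds a transition between the error of the black box and the rate of learning from scratch. Here there is also an intermediate regime in which the rate is better than both.

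Fast rates for the ordinary SVM are due to \citet{steinwart2007}, \citet{blanchard2008} and \citet{steinwart2008}. Under our assumptions with $0<p<1$, the best earlier bound we know is $n^{-(q+1)/(q+2+pq)}$, which follows for the SVM without intercept from Theorems 7.23 and 8.24 of the last reference. \citet{cabannes2023} obtain exponential rates under additional geometric assumptions, which we do not make.

Several of our tools are borrowed. Approximate dual certificates are familiar from low-rank recovery \citep{gross2011}. We bound ours by a leave-one-out argument in the tradition of \citet{bousquet2002}, \citet{zhang2003} and \citet{koren2015}. The passage from sample to population is the PAC-Bayesian margin argument of \citet{langford2002} and \citet{mcallester2003}. Our lower bound exploits a phenomenon known from \citet{long2010}: noise at some points can make a convex method misclassify others.

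\medskip
\noindent\textit{Contributions.}
\begin{enumerate}[(i)]
\item We prove an oracle inequality for the classification risk of C-EDSVM (Theorem~\ref{thm:oracle}). It needs no Bernstein condition, no bound on the fitted intercept and no optimality of the comparator.
\item We derive the rate stated in the abstract (Theorem~\ref{thm:rate}). If all observations are elite, the benchmark condition of \citet{jm2026} yields $o_\PP(a_n)$ in place of $O_\PP(a_n)$, for every bounded kernel and without their baseline hypothesis (Corollary~\ref{cor:compare}).
\item We prove a matching lower bound for all $p$, $q$ and $\epsilon$ in the stated ranges, which also covers data-driven tuning (Theorem~\ref{thm:lower}). For finite-rank kernels it extends to all learning procedures (Proposition~\ref{prop:minimax}).
\item At $\omega=1$ these results give the exact worst-case exponent $\alpha$ of the ordinary SVM. It exceeds the earlier exponent for every $0<p<1$.
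\end{enumerate}

For example, take a linear kernel and $q=1$. The preservation theorem requires a benchmark error $o(n^{-1/2})$ and gives the rate $n^{-1/2}$. We obtain $n^{-2/3}$ for any bounded benchmark error and $n^{-3/4}$ when the error is $n^{-1/2}$. Both are optimal.

Section~\ref{sec:background} fixes notation, Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:discussion} lists limitations and open questions.

\section{Background on Elite-Driven Support Vector Machines}
\label{sec:background}

Let $(\XX_i,Y_i)$, $i\le n$, be i.i.d.\ with law $\PP$ on $\mathcal X\times\{-1,+1\}$, where $n\ge3$ and $\mathcal X$ is a compact subset of a Euclidean space. Let $K$ be a continuous kernel with RKHS $\cH_K$, normalized so that $K(\xx,\xx)\le1$. We regard a decision function $f=\beta_0+h$ as an element of the separable Hilbert space
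\[
\cH=\RR\oplus\cH_K,\qquad \|f\|^2=2(\beta_0^2+\|h\|_K^2).
\]
Then $f(\xx)=\langle f,\Phi(\xx)\rangle$ with $\Phi(\xx)=\frac12(1,K(\cdot,\xx))$ and $\|\Phi(\xx)\|\le1$. Write $\Phi_i=\Phi(\XX_i)$. Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\Sigma=\E\,\Phi(\XX)\otimes\Phi(\XX)$, and put
\[
V(s)=\sum_j\min(\mu_j,s).
\]
The function $V$ is nondecreasing, $V\le1$, and $V(cs)\le cV(s)$ for $c\ge1$.

Put $\eta(\xx)=\PP(Y=1\mid\XX=\xx)$ and $\theta=|2\eta-1|$, and fix a Bayes rule $\sigma:\mathcal X\to\{-1,+1\}$. The excess classification risk is
\[
\Delta(f)=R_{0\text{-}1}(f)-R^*=\E\bigl[\theta(\XX)\1\{\sign f(\XX)\ne\sigma(\XX)\}\bigr].
\]
The hinge risk is $R_\phi(f)=\E(1-Yf(\XX))_+$. Its infimum over measurable functions is $R_\phi^*=\E(1-\theta(\XX))$.

\subsection{The estimator}

A \emph{benchmark} consists of an elite set $\cS\subseteq\{1,\dots,n\}$ of size $m$ and target slacks $\xi_i^*$, $i\in\cS$. Given $C>0$ and $\omega\in(0,1]$, C-EDSVM minimizes
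\[
\frac12\|h\|_K^2+C\Bigl[\omega\sum_{i=1}^n\xi_i+(1-\omega)\sum_{i\in\cS}(\xi_i-\xi_i^*)^2\Bigr]
\quad\text{subject to}\quad \xi_i\ge(1-Y_if(\XX_i))_+ .
\]
We denote any solution by $(\hat f,\hat\bxi)$. Division by $Cn\omega$ turns the objective into
\begin{equation}\label{eq:J}
J(f,\bxi)=\lambda\|h\|_K^2+\frac1n\sum_{i=1}^n\xi_i+\frac\rho n\sum_{i\in\cS}(\xi_i-\xi_i^*)^2,
\qquad \lambda=\frac1{2Cn\omega},\quad \rho=\frac{1-\omega}{\omega}.
\end{equation}

\subsection{Benchmark quality}

Fix a nonrandom comparator $f_0\in\cH$, with slacks $\xi_i^0=(1-Y_if_0(\XX_i))_+$. Define
\[
\frac mn\mathcal E_m^*=\frac1n\sum_{i\in\cS}(\xi_i^0-\xi_i^*)^2,
\qquad
\nu=\frac1n\,\#\{i\notin\cS:Y_i\ne\sigma(\XX_i)\}.
\]
The first quantity is the \emph{mismatch} of \citet{jm2026}. The second counts the noisy labels that the elite set misses. A benchmark is \emph{$\epsilon$-accurate} if both are at most $\epsilon$. A condition on coverage is needed for any improvement over the ordinary SVM, since the empty elite set has zero mismatch. If $m=n$, then $\nu=0$.

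\begin{remark}[Benchmarks from a reference classifier]
Let $R_\phi(f_0)=R_\phi^*$ and take $\sigma=\sign f_0$. Suppose that the $\xi_i^*$ are the slacks of a function $\tilde f$ and that $\cS$ contains every $i$ with $Y_i\tilde f(\XX_i)<1$, as the support vectors of a reference SVM do. An index counted by $\nu$ has slack zero under $\tilde f$ and at least one under $f_0$. Hence
\[
\frac mn\mathcal E_m^*+\nu\le\frac1n\sum_{i=1}^n\{\tilde f(\XX_i)-f_0(\XX_i)\}^2\le\|\tilde f-f_0\|_\infty^2 .
\]
\end{remark}

Our upper bounds are uniform over benchmarks. We write $\Delta(\hat f)\leE t$ \emph{for a family of benchmarks} if there is a random variable $U\ge0$, depending only on the sample, such that $\E U\le t$ and $\Delta(\hat f)\le U$ for every benchmark in the family and every solution $\hat f$. By Markov's inequality, with probability at least $1-\delta$ all these solutions have excess risk at most $t/\delta$. In particular, the benchmark may be chosen after seeing the data.

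\section{Generalization Analysis of C-EDSVM}
\label{sec:upper}

\subsection{Cancelling label noise with bounded multipliers}

A centred average of $n$ feature vectors typically has squared norm of order $1/n$. The first lemma shows that small changes in its coefficients reduce this to $V(s)/n$.

\begin{lemma}[Noise cancellation]\label{lem:cancel}
Let $e$ and $b$ be functions of $(\XX,Y)$ with
\[
|e|\le1,\qquad 0\le b\le1,\qquad \E[e\mid\XX]=0,\qquad \E[e^2\mid\XX]\le2\E[b\mid\XX],
\]
and let $e_i,b_i$ be their sample values. If $0<\tau\le1$ and $s\ge24/(n\tau^2)$, there are functions $v_1,\dots,v_n\in[-\tau,\tau]$ of the sample such that
\[
\Theta:=\Bigl\|\frac1n\sum_i(e_i-b_iv_i)\Phi_i\Bigr\|^2+\frac sn\sum_ib_iv_i^2
\qquad\text{satisfies}\qquad \E\Theta\le\frac{12V(s)}n .
\]
\end{lemma}

\begin{proof}
Let $\Upsilon$ be the Huber function, given by $\Upsilon(0)=0$ and $\Upsilon'(z)=\max\{-\tau,\min(z,\tau)\}$. Let $u\in\cH$ minimize
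\[
\frac{ns}2\|u\|^2+\sum_i\{b_i\Upsilon(u(\XX_i))-e_iu(\XX_i)\},
\]
and let $u^i$ be the minimizer when the $i$th summand is deleted. Set $v_i=\Upsilon'(u(\XX_i))$. Stationarity gives $ns\,u=\sum_i(e_i-b_iv_i)\Phi_i$. Taking the inner product with $u$, we get
\[
T:=ns\|u\|^2+\sum_ib_iv_iu(\XX_i)=\sum_ie_iu(\XX_i).
\]
The variable $T$ is bounded. Since $v_iu(\XX_i)\ge v_i^2$, we have $\Theta\le sT/n$. It remains to show that $\E T\le12V(s)/s$.

Subtracting the stationarity equations of $u$ and $u^i$ gives
\begin{equation}\label{eq:loo}
\Bigl(nsI+\sum_{j\ne i}b_jc_{ij}\Phi_j\otimes\Phi_j\Bigr)(u-u^i)=(e_i-b_iv_i)\Phi_i .
\end{equation}
Here $c_{ij}\in[0,1]$ is the difference quotient of $\Upsilon'$ between $u(\XX_j)$ and $u^i(\XX_j)$, taken to be $1$ if they coincide. Thus $\|u-u^i\|\le2/(ns)\le\tau/4$, and $c_{ij}=1$ whenever $|u^i(\XX_j)|\le3\tau/4$. The operator in \eqref{eq:loo} therefore dominates
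\[
H_i=nsI+\sum_{j\ne i:\ |u^i(\XX_j)|\le3\tau/4}b_j\Phi_j\otimes\Phi_j .
\]
With $\ell_i=\langle\Phi_i,H_i^{-1}\Phi_i\rangle$, it follows that $e_i\{u(\XX_i)-u^i(\XX_i)\}\le(e_i^2+b_i)\ell_i$. Neither $u^i(\XX_i)$ nor $\ell_i$ involves $Y_i$. Integrating over $Y_i$ first gives
\begin{equation}\label{eq:ET}
\E T\le3\,\E\sum_ib_i\ell_i .
\end{equation}

Let $\mathcal I=\{j:|u(\XX_j)|\le\tau/2\}$ and $M=\sum_{j\in\mathcal I}b_j\Phi_j\otimes\Phi_j$. Each $j\in\mathcal I\setminus\{i\}$ occurs in the sum defining $H_i$. Hence $H_i\succeq(ns-1)I+M\succeq\frac12(nsI+M)$, and
\[
\sum_{i\in\mathcal I}b_i\ell_i\le2\tr\{M(nsI+M)^{-1}\}.
\]
The operator inside the trace is bounded both by $I$ and by $(ns)^{-1}\sum_j\Phi_j\otimes\Phi_j$. Computing the trace in an eigenbasis of $\Sigma$ shows that its expectation is at most $\sum_j\min(1,\mu_j/s)=V(s)/s$.

For $i\notin\mathcal I$ we have $v_iu(\XX_i)\ge\tau^2/4$. Since $\ell_i\le1/(ns)$,
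\[
\sum_{i\notin\mathcal I}b_i\ell_i\le\frac{4T}{ns\tau^2}\le\frac T6 .
\]
Now \eqref{eq:ET} yields $\E T\le6V(s)/s+\E T/2$, as required.
\end{proof}

\subsection{A weighted margin bound}

The next lemma is the margin bound of \citet{langford2002} and \citet{mcallester2003} with a weight inserted. We include its short proof.

\begin{lemma}[Weighted margin bound]\label{lem:margin}
Let $\vartheta$ be a $[0,1]$-valued function of $(\XX,Y)$. There is a function $\Xi\ge0$ of the sample, with $\E\Xi\le1$, such that for all $f\in\cH$,
\[
\E\bigl[\vartheta\1\{Yf(\XX)\le0\}\bigr]\le\frac4n\sum_i\vartheta_i\1\{Y_if(\XX_i)<\tfrac12\}+\frac{16\|f\|^2\log n+4\Xi}n .
\]
\end{lemma}

\begin{proof}
Fix an orthonormal basis $(\psi_j)$ of $\cH$. Let $\pi_f$ be the law of independent variables $z_j\sim N(\langle f,\psi_j\rangle,1/(8\log n))$, so that $\mathrm{KL}(\pi_f\|\pi_0)=4\|f\|^2\log n$. Put $F_z(\xx)=\limsup_N\sum_{j\le N}z_j\psi_j(\xx)$ and $l_z=\vartheta\1\{YF_z(\XX)\le0\}$. With $\PP_n$ the empirical measure, define
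\[
\Xi=\int\exp\{n(\tfrac12\PP l_z-\PP_nl_z)\}\,d\pi_0(z).
\]
Since $\exp(-t)\le1-t/2$ on $[0,1]$, we have $\E\Xi\le1$. The Donsker--Varadhan inequality gives, for every $f$,
\[
n\int(\tfrac12\PP l_z-\PP_nl_z)\,d\pi_f(z)\le4\|f\|^2\log n+\log\Xi .
\]
Under $\pi_f$, the variable $F_z(\xx)$ is Gaussian with mean $f(\xx)$ and variance at most $1/(8\log n)$. The event $yF_z(\xx)\le0$ therefore has probability at least $1/2$ if $yf(\xx)\le0$, and at most $1/n$ if $yf(\xx)\ge1/2$. The claim follows from these two bounds and $1+\log\Xi\le\Xi$.
\end{proof}

\subsection{An oracle inequality for the classification risk}

\begin{theorem}[Oracle inequality for C-EDSVM]\label{thm:oracle}
Let $C>0$, $\omega\in(0,1]$ and $\epsilon\ge0$. Let $f_0\in\cH$ be any comparator, $B\ge\max(1,\|f_0\|)$ and $\cA=R_\phi(f_0)-R_\phi^*$. With a universal constant $c_0$ and $\chi=1$, the inequality
\begin{equation}\label{eq:oracle}
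\Delta(\hat f)\leE c_0(1+C\log n)\Bigl[\cA+\chi\Bigl\{\frac{B^2}{Cn\omega}+\frac{1-\omega}\omega\,\epsilon+C\omega\,\mathsf v\Bigr\}\Bigr]
\end{equation}
holds in each of the following cases:
\begin{enumerate}[(a)]
\item for the benchmarks with $m\mathcal E_m^*/n\le\epsilon$, with any $\tau\in(0,1]$ and
\[
\mathsf v=\PP(\theta(\XX)<\tau)+V\Bigl(\frac1{n\tau^2}\Bigr);
\]
\item for the $\epsilon$-accurate benchmarks, if $\omega<1$, with
\[
\mathsf v=V\Bigl(\epsilon+\frac1n+\frac1{Cn(1-\omega)}\Bigr).
\]
\end{enumerate}
If the family is restricted to benchmarks with $m=n$, then \eqref{eq:oracle} holds with $\chi=\omega$.
\end{theorem}

\noindent\textbf{Statistical interpretation.}
The three terms in braces are the regularization bias, the benchmark bias and the noise that cannot be cancelled. In (a), noise is cancelled where $\eta$ is away from $1/2$. In (b), the guidance penalty cancels it, and no noise condition enters. When every observation is elite, all three terms are further multiplied by $\omega$.

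\begin{proof}
\textbf{Controlling the intercept.}
We first find a feasible pair $(f,\bxi)$, $f=\beta_0+h$, with
\begin{equation}\label{eq:reduce}
J(f,\bxi)\le J(f_0,\bxi^0),\qquad \sign f=\sign\hat f,\qquad |\beta_0|\le\|h\|_K+B .
\end{equation}
If $(\hat f,\hat\bxi)$ satisfies the last inequality, we take this pair. Otherwise suppose, by symmetry, that $\hat\beta_0>\|\hat h\|_K+B$, so that $\hat f>0$ everywhere. The intercept of $f_0$ is at most $B$. The segment from $(f_0,\bxi^0)$ to $(\hat f,\hat\bxi)$ therefore contains a pair with $\beta_0=\|h\|_K+B$. This pair has $f>0$ everywhere, and by convexity it is feasible and satisfies \eqref{eq:reduce}.

Put $d_i=\xi_i-\xi_i^0$. We have $\|f\|^2\le6\|h\|_K^2+4B^2$ and $(\xi_i-\xi_i^*)^2\ge d_i^2/2-(\xi_i^0-\xi_i^*)^2$. So \eqref{eq:reduce} implies
\begin{equation}\label{eq:basic}
\frac\lambda6\|f\|^2+\frac1n\sum_id_i+\frac\rho{2n}\sum_{i\in\cS}d_i^2\le2\lambda B^2+2\rho\epsilon .
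\end{equation}

\noindent\textbf{Introducing multipliers.}
Let $\zeta_i=(Y_if_0(\XX_i)-1)_+$. Feasibility gives $d_i+\zeta_i\ge-Y_i(f-f_0)(\XX_i)$. For any numbers $w_i\ge0$, put $g=n^{-1}\sum_iw_iY_i\Phi_i$. Then
\[
\frac1n\sum_iw_i(d_i+\zeta_i)\ge-\|g\|(\|f\|+B)\ge-\frac\lambda{12}\|f\|^2-\lambda B^2-\frac4\lambda\|g\|^2 .
\]
Together with \eqref{eq:basic}, this yields
\begin{equation}\label{eq:dual}
\frac\lambda{12}\|f\|^2+\frac1n\sum_i(1-w_i)d_i+\frac\rho{2n}\sum_{i\in\cS}d_i^2
\le3\lambda B^2+2\rho\epsilon+\frac4\lambda\|g\|^2+\frac1n\sum_iw_i\zeta_i .
\end{equation}
We shall take $w_i$ close to $a_i=a(\XX_i,Y_i)$, where
\[
a(\xx,y)=\begin{cases}1,&y\ne\sigma(\xx),\\[2pt] \dfrac{1-\theta(\xx)}{1+\theta(\xx)},&y=\sigma(\xx).\end{cases}
\]
Since $\PP(Y=\sigma(\XX)\mid\XX)=(1+\theta)/2$, we have $\E[aY\mid\XX]=0$ and $\E[1-a\mid\XX]=\theta$. As $1-a$ vanishes unless $Y=\sigma(\XX)$,
\begin{equation}\label{eq:excess}
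\Delta(f)\le\E\bigl[(1-a)\1\{Yf(\XX)\le0\}\bigr].
\end{equation}
Moreover, $\xi_i^0=(1-a_i)\xi_i^0+a_i\zeta_i+a_i(1-Y_if_0(\XX_i))$, and the last term has mean $R_\phi^*$. Hence
\[
\hat\cA:=\frac1n\sum_i\{(1-a_i)\xi_i^0+a_i\zeta_i\}\qquad\text{satisfies}\qquad\E\hat\cA=\cA .
\]
In both cases we shall find $Z\ge0$, depending only on the sample and with $\E Z\le c\,\mathsf v/n$ for a universal $c$, such that
\begin{equation}\label{eq:W}
\frac\lambda{12}\|f\|^2+\frac1{2n}\sum_i(1-a_i)\xi_i+\frac\rho{4n}\sum_{i\in\cS}d_i^2
\le W:=3\lambda B^2+2\rho\epsilon+2\hat\cA+\frac Z\lambda .
\end{equation}

\noindent\textbf{Case (a).}
Let $e=aY\1\{\theta\ge\tau\}$ and $b=a\1\{Y=\sigma(\XX),\,\theta\ge\tau\}$. Then
\[
\E[e^2\mid\XX]\le(1-\theta)\1\{\theta\ge\tau\}=2\E[b\mid\XX].
\]
Apply Lemma~\ref{lem:cancel} with $\tau/2$ in place of $\tau$ and $s=96/(n\tau^2)$, and set $w_i=a_i-Y_ib_iv_i$. If $b_i>0$, then $1-a_i\ge\theta(\XX_i)\ge\tau$. Thus $|w_i-a_i|\le\frac12\min(a_i,1-a_i)$ for all $i$. In particular, $0\le w_i\le2a_i$ and
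\[
(1-w_i)d_i\ge\tfrac12(1-a_i)\xi_i-2(1-a_i)\xi_i^0 .
\]
So \eqref{eq:dual} gives \eqref{eq:W} with $Z=4\|g\|^2$. Finally,
\[
g=\frac1n\sum_i(e_i-b_iv_i)\Phi_i+\frac1n\sum_ia_iY_i\1\{\theta(\XX_i)<\tau\}\Phi_i .
\]
The second sum has independent centred terms, so $n\E Z\le96V(s)+8\PP(\theta<\tau)\le c\,\mathsf v$.

\medskip
\noindent\textbf{Case (b).}
Let $e=aY$ and $b=\1\{Y\ne\sigma(\XX)\}$. Again $\E[e^2\mid\XX]\le1-\theta=2\E[b\mid\XX]$. Apply Lemma~\ref{lem:cancel} with $\tau=1$ and $s=\epsilon+24/n+\lambda/\rho$, and set $w_i=a_i-Y_ib_iv_i\1\{i\in\cS\}$. Then $0\le w_i\le2a_i$ and
\[
g=\frac1n\sum_i(e_i-b_iv_i)\Phi_i+\frac1n\sum_{i\notin\cS}b_iv_i\Phi_i .
\]
By the Cauchy--Schwarz inequality, the second term has squared norm at most $\nu n^{-1}\sum_ib_iv_i^2$. Since $\nu\le s$, we get $\|g\|^2\le2\Theta$. Also,
\[
(1-w_i)d_i\ge(1-a_i)d_i-\frac\rho4d_i^2\1\{i\in\cS\}-\frac{b_iv_i^2}\rho,
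\qquad
\frac1{n\rho}\sum_ib_iv_i^2\le\frac\Theta{s\rho}\le\frac\Theta\lambda .
\]
So \eqref{eq:dual} gives \eqref{eq:W} with $Z=9\Theta$, which does not depend on the benchmark. As $\lambda/\rho=1/\{2Cn(1-\omega)\}$, we have $n\E Z\le108V(s)\le c\,\mathsf v$.

\medskip
\noindent\textbf{Passing to the population.}
Let $M_n=n^{-1}\sum_i(1-a_i)\1\{\xi_i>1/2\}$. By \eqref{eq:W}, $M_n\le4W$. If $m=n$ and $\rho>0$, the inequality $\1\{\xi_i>1/2\}\le4\xi_i^0+16d_i^2$ also gives $M_n\le4\hat\cA+64W/\rho$. Since $\min(4,64/\rho)\le68\omega$, in every case
\[
M_n\le4\hat\cA+68\chi W .
\]
Furthermore, $\|f\|^2\le12W/\lambda=24Cn\omega W$. Note that $Y_if(\XX_i)<1/2$ implies $\xi_i>1/2$. By \eqref{eq:excess} and Lemma~\ref{lem:margin} with $\vartheta=1-a$,
\[
\Delta(\hat f)=\Delta(f)\le U:=16\hat\cA+(272\chi+384C\omega\log n)W+\frac{4\Xi}n .
\]
The variable $U$ depends only on the sample. Taking its expectation, and using $\omega\le\chi$ and $1/n\le C\chi B^2/(Cn\omega)$, proves \eqref{eq:oracle}.
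\end{proof}

\begin{remark}
The proof uses only feasibility and $J(\hat f,\hat\bxi)\le J(f_0,\bxi^0)$. It therefore also covers the variant with $\xi_i$ fixed at $(1-Y_if(\XX_i))_+$, which is the form used in the risk analysis of \citet{jm2026}.
\end{remark}

\subsection{Benchmark quality and rate acceleration}

From now on the comparator is the function $f_\phi^*$ of the first assumption below.

\begin{assumption}[Optimal comparator]\label{ass:comp}
There is $f_\phi^*\in\cH$ with $R_\phi(f_\phi^*)=R_\phi^*$ and $\|f_\phi^*\|\le B$, where $B\ge1$.
\end{assumption}

\begin{assumption}[Tsybakov noise]\label{ass:noise}
For some $q>0$, $\PP(\theta(\XX)\le t)\le C_qt^q$ for all $t>0$.
\end{assumption}

\begin{assumption}[Capacity]\label{ass:cap}
For some $p\in[0,1]$, $V(s)\le As^{1-p}$ for all $s\in(0,1]$.
\end{assumption}

Assumption~\ref{ass:comp} is made by \citet{jm2026}. Assumption~\ref{ass:noise} is the condition of \citet{tsybakov2004}. Unlike the version in \citet{jm2026}, it excludes mass on $\{\eta=1/2\}$. Assumption~\ref{ass:cap} is no restriction when $p=1$. It holds with $p\in(0,1)$ if $\mu_j=O(j^{-1/p})$, and with $p=0$ for kernels of finite rank, such as linear and polynomial kernels. A fixed Gaussian kernel satisfies it for every $p>0$, since its eigenvalues decay faster than any power \citep{belkin2018}. Define
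\[
s_n=n^{-q/(q+2-2p)},\qquad
G_n(\epsilon)=\sqrt{\frac{\min(\epsilon,s_n)^{1-p}}n},\qquad
r_n(\epsilon)=\min\{\epsilon,G_n(\epsilon)\}.
\]
Then $G_n(s_n)=n^{-\alpha}$, where
\[
\alpha=\frac12+\frac{q(1-p)}{2(q+2-2p)}\le\frac{q+1}{q+2},
\]
so $r_n(\epsilon)$ is the rate in the abstract.

\begin{theorem}[Fast-rate acceleration]\label{thm:rate}
Let Assumptions~\ref{ass:comp}--\ref{ass:cap} hold, let $\epsilon\ge(\log n)^2/n$, and put $G=G_n(\epsilon)$. Choose
\begin{equation}\label{eq:tuning}
C=\frac1{nG}+\frac1{n\epsilon},\qquad \omega=\frac\epsilon{\epsilon+G}.
\end{equation}
There is a constant $c$, depending only on $A,B,C_q$ and $q$, such that
\begin{align*}
\Delta(\hat f)&\leE c\,G_n(\epsilon)&&\text{for the $\epsilon$-accurate benchmarks},\\
\Delta(\hat f)&\leE c\,r_n(\epsilon)&&\text{for the $\epsilon$-accurate benchmarks with $m=n$}.
\end{align*}
Assumption~\ref{ass:noise} is not needed if $\epsilon\le s_n$ or $p=1$.
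\end{theorem}

\begin{proof}
The tuning gives $Cn\omega=1/G$, $Cn(1-\omega)=1/\epsilon$ and $\rho\epsilon=G$. Since $nG\ge\min(\log n,n^{1/(q+2)})$, the factor $1+C\log n$ is bounded in terms of $q$.

If $\epsilon\le s_n$ or $p=1$, use Theorem~\ref{thm:oracle}(b), where $\mathsf v\le V(3\epsilon)\le3A\epsilon^{1-p}=3AnG^2$. Otherwise use part (a) with $\tau=(ns_n)^{-1/2}\le1$. Then $\tau^q=s_n^{1-p}$, so $\mathsf v\le(C_q+A)nG^2$.

In either case the expression in braces in \eqref{eq:oracle} is at most a constant times $G$. This proves the first bound. The second follows from $\omega G\le\min(\epsilon,G)$.
\end{proof}

\noindent\textbf{Statistical interpretation.}
A reference classifier with $\epsilon$-accurate slacks can itself have excess risk of order $\epsilon$, and the ordinary SVM has worst-case rate $n^{-\alpha}$ by Theorem~\ref{thm:lower} below. When $n^{-1/(1+p)}\ll\epsilon\ll s_n$, the rate $\sqrt{\epsilon^{1-p}/n}$ is of smaller order than both. This range is nonempty exactly when $p<2/(q+2)$.

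\begin{remark}[Making every observation elite]
The condition $m=n$ can always be arranged. Under Assumptions~\ref{ass:comp} and~\ref{ass:noise}, almost surely $f_\phi^*=\sigma$ where $\theta<1$ and $\sigma f_\phi^*\ge1$ where $\theta=1$. Hence $\xi_i^0=2\cdot\1\{Y_i\ne\sigma(\XX_i)\}$. Adding each non-elite observation to $\cS$ with $\xi_i^*=0$ therefore turns an $\epsilon$-accurate benchmark into a $5\epsilon$-accurate one with $m=n$.
\end{remark}

\subsection{Comparison with rate preservation}

\begin{corollary}[Improvement of the preservation theorem]\label{cor:compare}
Let Assumption~\ref{ass:comp} hold, let $q>0$, and put $a_n=n^{-q/(q+1)}$.
\begin{enumerate}[(a)]
\item If $m=n$ and $\mathcal E_m^*=o_\PP(a_n)$, some nonrandom tuning $(C_n,\omega_n)$ gives $\Delta(\hat f)=o_\PP(a_n)$.
\item Fix $\omega\in(0,1)$. If Assumption~\ref{ass:cap} holds with $pq<1$ and $m\mathcal E_m^*/n+\nu=o_\PP(a_n)$, some nonrandom $C_n$ gives $\Delta(\hat f)=o_\PP(a_n)$.
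\item Let Assumptions~\ref{ass:noise} and~\ref{ass:cap} hold, let $\omega\ge\omega_{\min}>0$, and take $C=n^{\alpha-1}$. For arbitrary elite sets with $m\mathcal E_m^*/n=O_\PP(\epsilon_n)$,
\[
\Delta(\hat f)=O_\PP\bigl(n^{-\alpha}+(1-\omega)\epsilon_n\bigr).
\]
Here $n^{-\alpha}=o(a_n)$ if and only if $p<2/(q^2-q+2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) and (b), choose a nonrandom $\epsilon_n=o(a_n)$ with $\epsilon_n\ge(\log n)^2/n$ such that the benchmark is $\epsilon_n$-accurate with probability tending to one. Part (a) is then Theorem~\ref{thm:rate} with $p=1$.

In (b), since $pq<1$, we may also require $\epsilon_n\ge n^{-1/(1+p)}$. Apply Theorem~\ref{thm:oracle}(b) with $C=1/(n\epsilon_n)$. Then $C\mathsf v=O(\epsilon_n^{-p}/n)=O(\epsilon_n)$, and the other terms are $O(\epsilon_n)$ as well.

For (c), apply Theorem~\ref{thm:oracle}(a) with $\tau=(ns_n)^{-1/2}$, so that $\mathsf v=O(n^{1-2\alpha})$. The last assertion is a rearrangement of $\alpha>q/(q+1)$.
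\end{proof}

\section{Optimality of the rates}
\label{sec:lower}

Both lower bounds use the benchmark given by the constant classifier $\tilde f\equiv1$. Every observation lies on or inside its margin, so we take $m=n$ and $\xi_i^*=1-Y_i$. We call this the \emph{constant benchmark}.

\subsection{A lower bound for every tuning of C-EDSVM}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $p\in[0,1]$ and $q>0$. There are constants $C_q$ and $n_0$ with the following property. For $n\ge n_0$ and $(\log n)^2/n\le\epsilon\le1$, there are a linear kernel and a distribution satisfying Assumptions~\ref{ass:comp}--\ref{ass:cap}, with $B=\sqrt{10}$ and $A=5$, such that with probability at least $1/400$ the constant benchmark is $\epsilon$-accurate and
\[
\Delta(\hat f)\ge10^{-8}\,r_n(\epsilon)
\]
for all $C>0$, all $\omega\in(0,1]$ and all solutions $\hat f$.
\end{theorem}

The distribution has two small atoms $\zz_1$ and $\zz_2$. The benchmark is wrong at $\zz_1$, so classifying $\zz_1$ correctly requires weak guidance and weak regularization. With such a tuning, label noise at other atoms pushes the fitted function to the wrong sign at $\zz_2$.

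\begin{proof}
\textbf{The distribution.}
Let $\delta=10^{-4}$, and let $k_0\ge1$ be an absolute constant chosen below. Put $s=\min(\epsilon,s_n)$ if $p<1$ and $s=64k_0/n$ if $p=1$. In both cases $G:=G_n(\epsilon)=\sqrt{s^{1-p}/n}$. Set
\[
r=r_n(\epsilon),\qquad \rho_0=\min(1,G/s),\qquad k=\frac{ns}{64},\qquad d=\lceil s^{-p}\rceil,\qquad t=\frac1{4\sqrt d}.
\]
Uniformly in $\epsilon$, we have $nr\to\infty$, and for large $n$ we have $k\ge k_0$ and
\begin{equation}\label{eq:sizes}
dk\le n/32,\qquad \sqrt{dk}\ge nG/8,\qquad r/\rho_0\le\min(\epsilon,s^{1-p}).
\end{equation}
For the last inequality, if $G\le s$ then $p<1$ and $r/\rho_0=s\le\epsilon$. Otherwise $r/\rho_0=r$, and $G\le s^{1-p}$ because $ns\ge1$.

Let $\mathbf e_1,\dots,\mathbf e_d,\zz_1,\zz_2$ be an orthonormal basis of $\RR^{d+2}$, and use the linear kernel on the unit ball. The distribution has the following atoms.
\begin{center}
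\begin{tabular}{lcc}
\toprule
Atom & Mass & $2\eta-1$\\
\midrule
$\xx_j^\pm=t\zz_2\pm\frac12\mathbf e_j$, $\ j\le d$ & $s/64$ each & $\delta/\sqrt k$\\
$\zz_1$ & $\delta r/\rho_0$ & $-\delta\rho_0$\\
$\zz_2$ & $\delta r$ & $1$\\
$\zz_0=\mathbf 0$ & the remainder & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The mass outside $\zz_0$ is at most $s^{1-p}/10$. The function $f_\phi^*(\xx)=1-2\zz_1^\top\xx$ equals $\sigma$ at every atom, which gives Assumption~\ref{ass:comp}.

Every atom has $\theta\ge\delta/\sqrt{ns}$, and $\theta(\zz_0)=1/2$. The quantity $s^{1-p}(ns)^{q/2}$ is at most $1$ if $p<1$ and equals $(64k_0)^{q/2}$ if $p=1$. Thus Assumption~\ref{ass:noise} holds with a constant depending only on $q$.

Apart from its largest eigenvalue, $\Sigma$ has at most $d+2\le4s^{-p}$ nonzero eigenvalues, with sum at most $\E K(\XX,\XX)\le s^{1-p}$. Hence $V(z)\le z+\min(4s^{-p}z,s^{1-p})\le5z^{1-p}$ for $z\le1$, which is Assumption~\ref{ass:cap}.

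\medskip
\noindent\textbf{An event of constant probability.}
For an atom $\xx$, let $N^\pm(\xx)$ count the observations at $\xx$ with label $\pm1$. Put $N=N^++N^-$ and $D=N^--N^+$. Call the pair $j$ \emph{regular} if its four counts $N^\pm(\xx_j^\pm)$ lie in $[k/3,2k/3]$. Define
\[
\gamma_j=\max\{D(\xx_j^+),D(\xx_j^-)\},\qquad n_j=N(\xx_j^+)+N(\xx_j^-),\qquad
\Gamma=\sum_{j\text{ regular}}\gamma_j,\qquad I=\sum_{j\text{ irregular}}n_j .
\]
Let $\Omega$ be the event that
\begin{gather}
\Gamma\ge d\sqrt k/6,\qquad I\le\delta d\sqrt k,\qquad D(\zz_1)\le2\delta^2nr,\label{eq:event1}\\
\begin{gathered}
N^+(\zz_1)\ge\frac{\delta nr}{4\rho_0},\qquad N(\zz_1)\le\frac{2\delta nr}{\rho_0},\qquad N(\zz_2)\le2\delta nr,\\
N^-(\zz_0)\ge n/8,\qquad D(\zz_0)\le-n/8 .
\end{gathered}\label{eq:event2}
\end{gather}
By Chebyshev's inequality, \eqref{eq:event2} has probability $1-o(1)$.

By Chernoff's inequality, a pair is irregular with probability exponentially small in $k$. Since $\E n_j^2\le6k^2$, we can fix $k_0$ so that $\E I\le\delta^2d\sqrt k$ for $k\ge k_0$. The bound on $I$ then fails with probability at most $\delta$.

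The variable $S=D(\xx_j^+)-D(\xx_j^-)$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. It has $\E S^2=2k$ and $\E S^4\le4(2k)^2$, so H\"older's inequality gives $\E|S|\ge\sqrt{2k}/2$. Therefore
\[
\E\gamma_j=-\delta\sqrt k+\tfrac12\E|S|\ge(\sqrt2/4-\delta)\sqrt k,\qquad \E\gamma_j^2\le3k .
\]
As $|\gamma_j|\le n_j$, it follows that $\E\Gamma\ge d\sqrt k/3$ and $\E\Gamma^2\le3d^2k$. By the Cauchy--Schwarz inequality, $\PP(\Gamma\ge d\sqrt k/6)\ge1/108$.

Finally, condition on all inputs and on the labels outside $\zz_1$. These determine $\Gamma$. With probability $1-o(1)$, the count $N(\zz_1)$ is within a factor two of $\delta nr/\rho_0$. The conditional mean of $D(\zz_1)$ is then at most $2\delta^2nr$, and by the Berry--Esseen theorem the third inequality in \eqref{eq:event1} has conditional probability at least $1/3$ for large $n$. Thus
\[
\PP(\Omega)\ge1/324-\delta-o(1)\ge1/400 .
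\]
On $\Omega$ the mismatch is $4N(\zz_1)/n\le\epsilon$. Moreover, \eqref{eq:sizes} and \eqref{eq:event1} give
\begin{equation}\label{eq:Gamma}
8I\le\Gamma\le dk/3\le n/96,\qquad t\Gamma\ge nG/192 .
\end{equation}

An error at $\zz_0$, $\zz_1$ or $\zz_2$ costs at least $\delta^2r$. We now work on $\Omega$, suppose that some solution for some $(C,\omega)$ classifies all three correctly, and derive a contradiction.

\medskip
\noindent\textbf{The objective.}
Write $u=1-f$ in coordinates as $u(\xx)=u_0+w_1\zz_1^\top\xx+w_2\zz_2^\top\xx+\sum_jv_j\mathbf e_j^\top\xx$. After minimizing over the slacks, $nJ$ becomes
\[
Q=\lambda n\Bigl(w_1^2+w_2^2+\sum_jv_j^2\Bigr)+\sum_{\text{atoms }\xx}L_\xx(u(\xx)),
\qquad L_\xx=N^+(\xx)\,l_++N^-(\xx)\,l_-,
\]
where
\[
l_+(z)=z_++\rho z_+^2,\qquad l_-(z)=\min_{\xi\ge(2-z)_+}\{\xi+\rho(\xi-2)^2\}.
\]
Both functions are convex. We have $l_-(z)\ge(2-z)_+$ for all $z$ and $l_-(z)\le2-z+\rho z^2$ for $z\le2$. In particular, $l_-(0)=2$ and the slopes of $l_-$ on $(0,\infty)$ are at least $-1$. It also follows that
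\begin{align}
L_\xx(z)-L_\xx(0)&\ge N^+(\xx)z_+-N^-(\xx)z&&(z\in\RR),\label{eq:L1}\\
L_\xx(z)-L_\xx(0)&\ge-2D(\xx)_+&&(z\in\RR),\label{eq:L2}\\
L_\xx(z)-L_\xx(0)&\le-D(\xx)z+\rho N(\xx)z^2&&(0\le z\le2).\label{eq:L3}
\end{align}
Our supposition implies that a minimizer of $Q$ satisfies
\begin{equation}\label{eq:correct}
u_0\le1,\qquad u_0+w_1\ge1,\qquad u_0+w_2\le1 .
\end{equation}

\noindent\textbf{The guidance must be weak.}
By \eqref{eq:correct}, $w_1\ge0$ and $u(\zz_1)\ge1$. The left derivative of $Q$ in $w_1$ is nonpositive at the minimizer. This gives $2\lambda nw_1+2\rho N^+(\zz_1)\le D(\zz_1)\le2\delta^2nr$, and hence
\begin{equation}\label{eq:weak}
\rho\le4\delta\rho_0\le1,\qquad \lambda w_1\le\delta^2r .
\end{equation}

\noindent\textbf{The effect of the noisy pairs.}
Put $y=u_0+tw_2$. After minimizing over $v_j$, the pair $j$ contributes the nonnegative convex function
\[
\psi_j(y)=\min_v\bigl\{\lambda nv^2+L_{\xx_j^+}(y+v/2)+L_{\xx_j^-}(y-v/2)\bigr\}.
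\]
For a regular pair, $D(\xx_j^\pm)\le\gamma_j\le N^-(\xx_j^\pm)$, so the right side of \eqref{eq:L1} is at least $-\gamma_jz$ at both atoms. Thus the minimum defining $\psi_j(0)$ is attained at $v=0$, and $\psi_j(y)-\psi_j(0)\ge-2\gamma_jy$ for all $y$. For $0\le y\le1$, choose $v=\pm2y$ so that an atom attaining $\gamma_j$ has argument $2y$ and the other has argument $0$. By \eqref{eq:L3},
\[
\psi_j(y)-\psi_j(0)\le-2\gamma_jy+4y^2(\lambda n+2\rho k).
\]
For an irregular pair, taking $v=0$ and using $\rho\le1$ gives $\psi_j(\pm1)\le4n_j$. By convexity, $\psi_j(y)-\psi_j(0)$ is at least $-4n_j|y|$ for all $y$ and at most $4n_jy$ on $[0,1]$.

Let $\Psi(y)=\sum_j\{\psi_j(y)-\psi_j(0)\}$. Summing these bounds and using $4I\le\Gamma/2$, we obtain
\begin{equation}\label{eq:Psi}
\Psi(y)\ge-\tfrac52\Gamma y_+\quad(y\in\RR),\qquad
\Psi(y)\le-\tfrac32\Gamma y+4dy^2(\lambda n+2\rho k)\quad(0\le y\le1).
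\end{equation}

\noindent\textbf{The contradiction.}
Let $Q_0$ be the minimum of $Q$ subject to $u_0=w_1=w_2=0$. By \eqref{eq:correct}, our minimizer has $y\le|u_0|+t$. Apply \eqref{eq:L1} at $\zz_0$, \eqref{eq:L2} at $\zz_1$ and $\zz_2$, and then \eqref{eq:Psi} and \eqref{eq:Gamma}. This gives
\begin{equation}\label{eq:Qlow}
0\ge\min Q-Q_0\ge\frac n8|u_0|-4\delta^2nr-\frac52\Gamma(|u_0|+t)\ge\frac n{16}|u_0|-3t\Gamma .
\end{equation}
Hence $|u_0|\le48t\Gamma/n\le1/8$. So $w_1\ge7/8$, and \eqref{eq:weak} gives $\lambda\le2\delta^2r$.

Now consider instead $u_0=w_1=0$ and $w_2=4$, with the $v_j$ optimized. Here $y=4t=d^{-1/2}$. By \eqref{eq:Psi}, \eqref{eq:event2}, \eqref{eq:weak} and \eqref{eq:Gamma}, the objective at this point satisfies
\[
Q-Q_0\le-6t\Gamma+20\lambda n+20N(\zz_2)+8\rho k\le-6t\Gamma+41\delta nG\le-5t\Gamma .
\]
This contradicts the bound $\min Q-Q_0\ge-3t\Gamma$ in \eqref{eq:Qlow}.
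\end{proof}

\begin{remark}[The baseline rate]
Take $\epsilon=1$ and $\omega=1$ in Theorem~\ref{thm:lower}. Together with Theorem~\ref{thm:oracle}(a), tuned as in Corollary~\ref{cor:compare}(c), this shows that the worst-case rate of the ordinary SVM is exactly $n^{-\alpha}$. For $0<p<1$,
\[
\alpha>\frac12+\frac{q(1-p)}{2(q+2+pq)}=\frac{q+1}{q+2+pq},
\]
which is the exponent obtained from \citet{steinwart2008}. The baseline rate $a_n$ assumed by \citet{jm2026} holds uniformly under Assumptions~\ref{ass:comp}--\ref{ass:cap} if and only if $p\le2/(q^2-q+2)$. Without a capacity condition it fails to hold uniformly for every $q>1$.
\end{remark}

\subsection{A lower bound for all procedures}

For $p=0$, a standard two-point argument \citep[compare][]{massart2006} shows that no other use of the benchmark gives a better rate.

\begin{proposition}[Minimax optimality for finite rank]\label{prop:minimax}
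Let $q>0$, and suppose that $K(\cdot,\xx_0)\ne K(\cdot,\xx_1)$ for some $\xx_0,\xx_1\in\mathcal X$. There are constants $B$ and $n_0$ such that the following holds for $n\ge n_0$ and $(\log n)^2/n\le\epsilon\le1$. For any classifier $\check f$ computed from the sample and the benchmark, some distribution satisfies Assumptions~\ref{ass:comp}--\ref{ass:cap} with $p=0$, $A=2$, $C_q=2^q$, and under it, with probability at least $1/4$, the constant benchmark is $\epsilon$-accurate and
\[
\Delta(\check f)\ge\frac1{16}\sqrt{\frac{\min(\epsilon,n^{-q/(q+2)})}n}.
\]
\end{proposition}

\begin{proof}
Let $s=\min(\epsilon,n^{-q/(q+2)})$ and $t=1/(2\sqrt{ns})$. Give $\xx_1$ mass $s/8$ and $\xx_0$ the rest. Define two distributions by $\eta(\xx_0)=1$ and $2\eta(\xx_1)-1=\pm t$.

Each Bayes rule agrees on the support with a constant plus a multiple of $K(\cdot,\xx_0)-K(\cdot,\xx_1)$, which gives Assumption~\ref{ass:comp}. Assumption~\ref{ass:noise} follows from $s\le(2t)^q$. Assumption~\ref{ass:cap} holds because $\Sigma$ has rank at most two.

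The Kullback--Leibler divergence between the two sample laws is at most $n(s/8)\,4t^2=1/8$, so their total variation distance is at most $1/4$. The benchmark is the same function of the sample under both. Under one of them, therefore, $\check f$ misclassifies $\xx_1$ with probability at least $3/8$, at a cost $st/8=\sqrt{s/n}/16$. The mismatch is at most four times the sample frequency of $\xx_1$. By Chebyshev's inequality it exceeds $\epsilon$ with probability at most $1/8$ for large $n$.
\end{proof}

Table~\ref{tab:summary} collects the guarantees.

\begin{table}[ht]
\centering
\small
\caption{Excess classification risk of C-EDSVM with $m=n$ and benchmark error $\epsilon\in[(\log n)^2/n,1]$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Setting & Rate & Status\\
\midrule
Preservation theorem, $\epsilon=o(a_n)$ & $a_n=n^{-q/(q+1)}$ & baseline rate assumed\\
Finite rank ($p=0$) & $\min\{\sqrt{\epsilon/n},\,n^{-(q+1)/(q+2)}\}$ & optimal among all procedures\\
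Capacity $0<p<1$ & $\min\{\epsilon,\,\sqrt{\epsilon^{1-p}/n},\,n^{-\alpha}\}$ & optimal among all tunings\\
Any bounded kernel ($p=1$) & $\min\{\epsilon,\,n^{-1/2}\}$ & optimal among all tunings\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and future work}
\label{sec:discussion}

We have determined the worst-case classification rate of C-EDSVM, up to constants, in terms of the sample size, the noise exponent, the kernel capacity and the benchmark error. The optimal tuning \eqref{eq:tuning} has a simple form: the hinge loss receives weight $1/(nG_n(\epsilon))$ and the guidance penalty receives weight $1/(n\epsilon)$. An accurate benchmark improves the rate polynomially, and for kernels of low capacity the fitted classifier can have a better guarantee than either the benchmark or the ordinary SVM.

Some questions remain. The tuning uses $p$, $q$ and an upper bound on the benchmark error, and we have not studied adaptation to these quantities. Our upper bounds hold in expectation and hence in probability, but we have not proved exponential tails. The distribution in Theorem~\ref{thm:lower} depends on $n$, as does its dimension when $p>0$, so a fixed problem may allow faster convergence. For $p>0$ that theorem concerns C-EDSVM only and leaves room for other procedures. Finally, the squared-slack variant LS-EDSVM has a different population target and needs a separate analysis.

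\end{document}
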